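\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BP}{\textsc{Best-Policy}}

\title{Pure Exploration for Stochastic Online Selection\\ Under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure exploration when the object to be learned is an adaptive policy.
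There are $n$ arms with unknown distributions on $[0,1]$, and a matroid of rank $k$ on the arms.
After sampling, the algorithm sees one fresh value of each arm in turn and must accept an independent set online.
Its expected reward should be within $\eps k$ of that of the best online policy that knows the distributions.

We show that for every sufficiently small fixed $\eps$ and all $n\ge k^2$, the worst-case sample complexity is $\Theta(n\ln k)$.
The upper bound holds for all $n$, for every matroid, and for the intersection of any fixed number of matroids.
The lower bound holds already for graphic matroids.
Our main tool is a pruning theorem: whatever the size of the matroid, a nearly optimal policy needs only polynomially many (in $k$) of the arriving arms.
\end{abstract}

\section{Introduction}

In a pure exploration problem, an algorithm first samples a collection of unknown distributions, called arms, and is then judged by a single solution.
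In the combinatorial version~\cite{CLKLC14}, the solution is a feasible set of arms and its value is the sum of their means.
Chen, Gupta and Li~\cite{CGL16} treated the case of a matroid of rank $k$.
Using sampling and pruning, they showed that the factor $\ln n$ produced by a union bound over the $n$ arms can be replaced by $\ln k$.
They closed by asking about other constraints, such as matroid intersection, and about stochastic optimization problems whose solutions depend on more than the means.

We take up both questions for Bayesian online selection, the problem behind matroid prophet inequalities~\cite{KW12}.

\begin{defi}[\BP]
We are given arms $[n]=\{1,\dots,n\}$ and matroids $\M_1,\dots,\M_q$ on $[n]$, each of rank at most $k$, where $k\ge2$.
A set is \emph{feasible} if it is independent in all of them.
Arm $e$ has an unknown distribution $\D_e$ on $[0,1]$.

The algorithm first draws samples from arms of its choice.
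Then fresh independent values $X_e\sim\D_e$ are revealed in the order $e=1,\dots,n$.
Each arm must be accepted or rejected on arrival, and the accepted set must stay feasible.
The reward is the sum of the accepted values.

Let $\OPT(\D)$ be the largest expected reward of an online policy that knows $\D=(\D_e)$.
The algorithm is \emph{average-$\eps$-optimal} if, for every $\D$, its expected reward is at least $\OPT(\D)-\eps k$.
Its sample complexity is the expected total number of samples.
\end{defi}

The error $\eps k$ is the average metric of~\cite{CGL16}.
By truncating the matroids, we may take $k$ to be the size of the largest feasible set.
Here are three examples.
\begin{enumerate}
\item A seller serves arriving customers subject to nested capacity limits. This is a laminar matroid~\cite{ANSS19}.
\item Links are offered one at a time, and the accepted links must form a forest. This is a graphic matroid.
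\item Worker--task pairs are proposed one at a time, and the accepted pairs must form a matching. This is an intersection of two matroids.
\end{enumerate}

\subsection{Learning a Nearly Optimal Policy}

After rounding the values, the general theorem of Guo et al.~\cite{GHTZ21} on product distributions gives $O(n\eps^{-3})$ samples per arm.
A union bound over the feasible sets improves this to $O(\eps^{-2}\ln n)$ per arm (Lemma~\ref{lm:learn}); we regard this as the baseline.
For a single choice, Jin et al.~\cite{JKMS24} showed that $O(\eps^{-2})$ samples per arm suffice.
For general matroids we know of no earlier bound per arm that depends only on $k$ and $\eps$.

\begin{theo}[Main Result for Learning]\label{theo:upper}
For every $\eps\in(0,1/2]$, there is an average-$\eps$-optimal algorithm for \BP\ with sample complexity at most
\[
C(q,\eps)\cdot n\ln k,\qquad\text{where } C(q,\eps)=(q/\eps)^{O(q^2/\eps)}.
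\]
\end{theo}

The matroid structure is needed here.
Other downward-closed constraints require $\Omega(n\ln n)$ samples even when feasible sets have at most two elements (Remark~\ref{rem:ranktwo}).

One might expect that the factor $\ln k$ can be removed too.
It is absent when one learns a fixed basis in the same metric and $n\ge k^2$~\cite{CGL16}.
Moreover, one sample per arm gives the optimal prophet ratio for every matroid, just as it does in rank one~\cite{ABHHMS26}.
Our second result shows that the factor is necessary.

\begin{theo}[Matching Lower Bound]\label{theo:lower}
There is a constant $\eps_0>0$ with the following property.
For all large $k$ and all $n\ge k^2$, there is a graphic matroid of rank $k$ on $[n]$ for which every average-$\eps_0$-optimal algorithm takes $\Omega(n\ln k)$ samples on some instance.
\end{theo}

The two theorems determine the dependence on $n$ and $k$.
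They leave a gap in the dependence on $\eps$, and we make no claim about running time.

\subsection{Pruning the Arms}

Theorem~\ref{theo:upper} follows from a structural result that is of interest even when $\D$ is known.

\begin{defi}[Filter]
A \emph{filter} $\alpha$ replaces each $X_e$ by a number in $[0,X_e]$ that depends only on $e$, $X_e$ and a random seed $\xi_e$.
The seeds are independent of each other and of the values.
The filter \emph{keeps} $e$ if the new value is positive.
We write $\D^\alpha$ for the distributions of the new values.
\end{defi}

\begin{theo}[Main Result for Pruning]\label{theo:prune}
For every $\eps\in(0,1/2]$, there is an algorithm that takes at most $n$ samples in expectation and outputs a set $\A$ of filters, with $\ln|\A|\le\eps^2k$, such that:
\begin{enumerate}
\item $\Ex\max_{\alpha\in\A}\OPT(\D^\alpha)\ge\OPT(\D)-\eps k$.
\item With probability at least $1-\eps$ over the samples, values and seeds, every $\alpha\in\A$ keeps at most $k^{C(q,\eps)}$ arms, where $C(q,\eps)=(q/\eps)^{O(q^2/\eps)}$.
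\end{enumerate}
\end{theo}

\subsection{Prior and Our Techniques}

The pruning rule of~\cite{CGL16}, which goes back to Karger, Klein and Tarjan~\cite{KKT95}, discards an arm that is spanned by heavier sampled arms.
This is unsafe online.
A spanned arm can be the best choice because it is the least likely to conflict with what arrives later.

We instead replace each arm $y$ chosen by the optimal policy with a random later arm of the same value.
This is harmless if the substitute is in general position in a flat $H$ containing $y$, as in the generic-point arguments of Lov\'asz~\cite{Lov77}.
However, covering the arms by flats with points in general position can take exponentially many flats.
In a binary vector space, for example, each hyperplane contains half of the points.

Polynomially many flats give a weaker property: the substitute avoids every subflat whose \emph{relative} codimension is not tiny.
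We find these flats by maximizing a density, as is done for spread families in sunflower problems~\cite{ALWZ21,KZ24}.
The weaker property fails to help only when the other chosen arms almost span $H$.
In that case we contract $H$ and cover the arms again.
Each contraction has a short description and removes much rank, so all of them together take only $O(\eps^2k)$ bits to describe.
This count is in the spirit of the container method~\cite{KW82}.

The right contractions depend on the future.
We show that so few bits of advice about the future are worth only $O(\eps k)$ to an online policy.
To control the interaction between substitutes, we introduce them gradually and track a multilinear extension, as in the continuous greedy method~\cite{CCPV11}.

\subsection{Other Related Work}

Pure exploration for means under general constraints was developed further in~\cite{CGLQW17,KJKJ20}.
Computing or approximating the optimal online policy for known distributions was studied in~\cite{ANSS19,PPSW21,DP24}.

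Sample-based prophet inequalities compare the algorithm with the offline optimum; see~\cite{RWW20,CZ24} for one choice and~\cite{FLT24,FSZ26,ABHHMS26} for matroids.
Such a guarantee allows the loss of a constant fraction of $\OPT(\D)$.
Agarwal et al.~\cite{AGNZ} bound the regret of learning monotone stochastic problems by repeated play.
Pla et al.~\cite{PRAP26} give bounds for Markov decision processes with exogenous inputs that do not depend on the number of possible inputs.

\section{Preliminaries}

\subsection{Facts about Matroids}

For a matroid with rank function $r$ and closure $\cl$, write $r(C\mid U)=r(C\cup U)-r(U)$.
This is nonincreasing in $U$.
A \emph{flat} is a set equal to its closure.
Submodularity applied to $C\cup U$ and $G$ gives
\begin{equation}\label{eq:submod}
r(C\cap G\mid U)\le r(C\mid U)-r(C\mid G)\qquad\text{whenever }U\subseteq G.
\end{equation}
The intersection of a flat with a fixed set of $z$ arms is determined by a basis of that intersection.
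Hence there are at most $(z+1)^k$ such intersections.
We add to every matroid a loop $\bot$, which lies in every flat and stands for a missing arm.

\subsection{Facts about Online Policies}

For a feasible $I\subseteq[e-1]$, let $V_e(I)$ be the optimal expected reward from arms $e,\dots,n$ after accepting $I$.
If $I+e$ is feasible, put
\[
\theta_{e,I}=V_{e+1}(I)-V_{e+1}(I+e)\ge0,\qquad \phi_{e,I}(x)=\max(x-\theta_{e,I},0).
\]
Otherwise put $\phi_{e,I}=0$.
Write $\D_e\phi$ for the mean of $\phi$ under $\D_e$.
Then $V_e(I)=V_{e+1}(I)+\D_e\phi_{e,I}$, and it is optimal to accept exactly when $\phi_{e,I}(X_e)>0$.
For any feasible $Y$, with $I_e=Y\cap[e-1]$, telescoping gives
\begin{equation}\label{eq:tele}
\OPT(\D)=\sum_{e}\D_e\phi_{e,I_e}+\sum_{e\in Y}\theta_{e,I_e}.
\end{equation}
We will also use that, for $\lambda\in(0,1]$ and a random variable $\phi\in[0,1]$,
\begin{equation}\label{eq:mgf}
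\Ex \exp(\lambda\phi)\le\exp\big((\lambda+\lambda^2)\Ex\phi\big).
\end{equation}

A policy for $\D^\alpha$ may be randomized, and may see both $X_e$ and $\xi_e$ when $e$ arrives.
This does not change its optimal value, since these are independent of the later arms.
The next lemma bounds the benefit of choosing among policies with hindsight.

\begin{lemma}\label{lm:advice}
For each filter $\alpha$ in a finite set $\A$, let $g_\alpha$ be the reward of some online policy for $\D^\alpha$, all defined on one probability space.
For $\lambda\in(0,1]$,
\[
\Ex\max_\alpha g_\alpha\le\max_\alpha\OPT(\D^\alpha)+\lambda k+\lambda^{-1}\ln|\A|.
\]
\end{lemma}
\begin{proof}
Fix $\alpha$ and use the notation above for the filtered instance.
Along the run of the policy, let $f=\sum_e\phi_{e,I_e}(X_e)$ and $a=\sum_e\D_e\phi_{e,I_e}$.
By~\eqref{eq:tele}, $a\le k$ and $g_\alpha\le f+\OPT(\D^\alpha)-a$.
Applying~\eqref{eq:mgf} one arm at a time gives $\Ex\exp(\lambda f-(\lambda+\lambda^2)a)\le1$.
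Therefore $\Ex\exp(\lambda g_\alpha)\le\exp(\lambda\OPT(\D^\alpha)+\lambda^2k)$.
Now apply Proposition~\ref{prop:prob}.2.
\end{proof}

Our analysis uses policies of the following form.
Such a policy knows $\D$ and simulates the optimal policy, which chooses arms $y_1,\dots,y_K$ with $K\le k$.
We call $j\in[K]$ a \emph{position}.
For each position the policy picks a \emph{substitute} $w_j$.
This is either $\bot$ or an arm of value $X_{y_j}$ that arrives no earlier than $y_j$ and is recognized on arrival.
Each substitute is accepted if possible.

\begin{lemma}\label{lm:subst}
Let $W=\{w_1,\dots,w_K\}$ and let $r_h$ be the rank function of $\M_h$.
The reward of this policy is at least $\sum_jX_{y_j}-\sum_{h=1}^q(K-r_h(W))$.
\end{lemma}
\begin{proof}
List the substitutes in order of arrival, with repetitions.
If a position earns nothing, its substitute is spanned by the earlier entries in some $\M_h$.
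For a given $h$, exactly $K-r_h(W)$ entries are so spanned.
\end{proof}

\subsection{Uniform Sampling}

The following is a plug-in argument of the kind used for Markov decision processes~\cite{AMK13}.
With the trivial filter it gives the baseline mentioned in the introduction.

\begin{lemma}\label{lm:learn}
Let $\A$ be a finite set of filters.
Suppose that, with probability at least $1-\delta$, all of them keep at most $L$ arms.
With $m$ samples per arm, an algorithm can obtain expected reward at least
\[
\max_\alpha\OPT(\D^\alpha)-(\lambda+\delta)k-\frac{\ln|\A|+k\ln(L+1)}{\lambda m}
\qquad\text{for every }\lambda\in(0,1].
\]
\end{lemma}
\begin{proof}
Give each sample a fresh seed, and let $\hat\D_e^\alpha$ be the empirical distribution of the filtered samples of $e$.
Choose $\alpha$ maximizing $\OPT(\hat\D^\alpha)$, and call the maximum $\hat V$.
Run the threshold policy of $\hat\D^\alpha$ on the filtered real values.
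The value of a fixed policy under $\hat\D^\alpha$ is an unbiased estimate of its value under $\D^\alpha$.
So $\Ex\hat V\ge\max_\alpha\OPT(\D^\alpha)$.

For a fixed filter $\alpha$ and a fixed feasible set $Y$, let $\hat\phi$ denote the functions of $\hat\D^\alpha$, and put
\[
\hat a=\sum_e\hat\D_e^\alpha\hat\phi_{e,I_e},\qquad a=\sum_e\D_e^\alpha\hat\phi_{e,I_e},\qquad \Delta=\hat a-(1+\lambda)a.
\]
The function $\hat\phi_{e,I_e}$ depends only on samples of arms after $e$.
Integrating out the samples of arms $1,2,\dots,n$ in this order with~\eqref{eq:mgf} gives $\Ex\exp(\lambda m\Delta)\le1$.

Condition on the real values and seeds.
If every filter keeps at most $L$ arms, the algorithm ends with one of at most $|\A|(L+1)^k$ pairs $(\alpha,Y)$, and this list does not depend on the samples.
In any case $\Delta\le\hat a\le k$ by~\eqref{eq:tele}.
By Proposition~\ref{prop:prob}.2, the pair actually chosen satisfies
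\[
\Ex\Delta\le\delta k+\frac{\ln|\A|+k\ln(L+1)}{\lambda m}.
\]

Let $f$ be the sum of the $\hat\phi_{e,I_e}$ at the filtered real values.
Then $f\le k$, and $\Ex f=\Ex a$ because each value is independent of the state in which it arrives.
By~\eqref{eq:tele}, the filtered reward is $\hat V-\hat a+f$.
Its expectation is $\Ex\hat V-\Ex\Delta-\lambda\Ex a$, which proves the lemma.
\end{proof}

\section{Sampling and Pruning with Substitutes}\label{sec:code}

In this section and the next, $1/\eps\ge10$ is an integer.
We aim for error $O(q\eps k)$ and rescale $\eps$ at the end.
We round all values down to multiples of $\eps$, which costs at most $\eps k$.
An instance is \emph{$Z$-sparse} if $\sum_e\Pr[X_e>0]\le Z$.

\subsection{Notation}

There are $T$ \emph{slots}.
Slot $i$ refers to one of the $q$ matroids, whose rank function we write as $r_i$, and holds a flat $U_i$ of that matroid.
Let $\bU=(U_1,\dots,U_T)$.
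Our parameters are $Z\ge3$, $0<\gamma\le\eps$, $0<\eta\le1$, $\Gamma\ge2$, and
\[
z=4Z/\gamma,\qquad b=4\ln(1/\gamma),\qquad R\ge\max\{4\eta^{-1}\ln(k+1),\ \ln\ln z\}.
\]
For a \emph{scale} $s\ge0$, put $R_s=\Gamma^sR$ and $Q_s=\exp(TbR_s)$.
Let $Q=Q_T$.
Each of $10^4$, $\gamma^{-4}$, $\ln z$ and $Tk+2$ is at most $Q_0$.

\subsection{Finding a Spread Subset}

\begin{lemma}\label{lm:spread}
For every $\bU$ and every nonempty set $A$ of arms, there are a scale $s\le T$ and flats $H_i\supseteq U_i$ with the following properties.
Write $C=A\cap\bigcap_iH_i$ and $d_i=r_i(H_i\mid U_i)$.
\begin{enumerate}
\item $|C|\ge|A|/Q_s^4$.
\item Each slot is either \emph{thin}, meaning $d_i\le R_s$, or \emph{thick}, meaning $d_i>\Gamma R_s$.
\item Say that a flat $G\supseteq U_i$ \emph{cuts} $H_i$ if the slot is thin and $r_i(H_i\mid G)\ge1$, or the slot is thick and $r_i(H_i\mid G)\ge\eta d_i/2$.
If $G$ cuts $H_i$, then $|C\cap G|\le\gamma^4|C|$.
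\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi_s(d)=b\big(4\eta^{-1}\ln(1+d)+\min(d,R_s)\big)$.
For $0\le d\le k$ we have $0\le\psi_s(d)\le2bR_s$.
Start with $C_{-1}=A$.
For $s=0,1,\dots$, choose $C_s\subseteq C_{s-1}$ to maximize
\[
|C_s|\exp\Big(-\sum_i\psi_s\big(r_i(C_s\mid U_i)\big)\Big).
\]
Let $H_i$ be the closure of $C_s\cup U_i$, and stop as soon as property 2 holds.

The numbers $d_i$ never increase with $s$, so a thin slot stays thin.
If property 2 fails, a further slot is thin at the next scale.
Hence we stop at some $s\le T$.
Adding an arm of $\bigcap_iH_i$ to $C_s$ changes no rank.
By maximality and induction on $s$, it follows that $C_s=C$.
Comparing $C_s$ with $C_{s-1}$ gives $|C_s|\ge|C_{s-1}|\exp(-2TbR_s)$.
Since $\Gamma\ge2$, property 1 follows.

Suppose $G$ cuts $H_i$, and let $\rho=r_i(H_i\mid G)$.
By~\eqref{eq:submod}, passing from $C$ to $C\cap G$ lowers $d_i$ by at least $\rho$, and it raises no other rank.
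Maximality gives $|C\cap G|\le|C|\exp(\psi_s(d_i-\rho)-\psi_s(d_i))$.
For a thin slot, the second term of $\psi_s$ drops by at least $b$.
For a thick slot, the first term drops by at least $4b\rho/(\eta(1+d_i))\ge b$.
\end{proof}

\subsection{The Codebook}

Sample each arm once with probability $\gamma$, independently.
For each positive value $v$, let $A_v$ be the set of arms whose sample equals $v$.
If more than $z$ samples are positive, make all $A_v$ empty.
From this one sample, Algorithm~\ref{algo:code} builds a \emph{codebook} for any given $\bU$.
Ties are broken by a fixed rule.

\begin{algorithm}[H]
\caption{$\Code(\bU)$}\label{algo:code}
\For{each positive value $v$}{
 $\Omega\leftarrow[n]$\;
 \While{$|A_v\cap\Omega|\ge Q^{15}$}{
  Apply Lemma~\ref{lm:spread} to $A_v\cap\Omega$, obtaining $s$, $(H_i)$ and $C$\;
  Let $e^*$ be the $(\lfloor|C|/2\rfloor+1)$-th arm of $C$ in arrival order\;
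  Create a \emph{class} with value $v$, scale $s$, flats $(H_i)$, \emph{rate} $10/|C|$, \emph{demand} $\Omega\cap\bigcap_iH_i\cap[1,e^*)$ and \emph{supply} $\Omega\cap\bigcap_iH_i\cap[e^*,n]$\;
  Remove the demand from $\Omega$\;
 }
 $\Omega_v\leftarrow\Omega$\;
}
\end{algorithm}

The seed of arm $e$ consists of independent uniform numbers $\xi_{e,1},\dots,\xi_{e,k}\in[0,1]$.
The codebook assigns a substitute to each position $j$ as follows.
Let $v=X_{y_j}$.
If $y_j\in\Omega_v$, then $y_j$ is its own substitute.
Otherwise $y_j$ lies in the demand of exactly one class of value $v$, which we call its class.
Its substitute is the first arm $e$ in the supply with $X_e=v$ and $\xi_{e,j}$ at most the rate, or $\bot$ if there is none.
Given the sample and $X$, the substitutes of different positions are independent.

The \emph{filter of the codebook} keeps an arm $e$ of value $v>0$ unchanged in two cases: if $e\in\Omega_v$, or if $e$ lies in the supply of a class of value $v$ whose rate is at least $\min_j\xi_{e,j}$.
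It sets all other values to zero.
In particular, it keeps every substitute.

\begin{lemma}\label{lm:code}
Every codebook has at most $Q_s^6$ classes of scale $s$.
If the instance is $Z$-sparse, then with probability at least $1-\gamma$ over the sample and $X$, the following hold for all $\bU$ at once.
\begin{enumerate}
\item The filter of $\Code(\bU)$ keeps at most $Q^{17}$ arms in expectation over the seeds.
\item If $y_j$ has a class and $G$ cuts one of its flats, then the substitute of $y_j$ lies in $G$ with probability at most $\gamma$ over the seeds.
\end{enumerate}
In this event we call $X$ \emph{good}.
\end{lemma}
\begin{proof}
A class of scale $s$ removes at least a $1/(3Q_s^4)$ fraction of $A_v\cap\Omega$, and leaves this set nonempty.
So there are at most $3\eps^{-1}Q_s^4\ln z\le Q_s^6$ such classes, and at most $Q^7$ classes in all.

Call the intersection of an interval with one flat per slot a \emph{cell}.
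Call a cell minus a union of at most $Q^7$ cells a \emph{region}.
For a region and a positive value $v$, let $x$ count its arms with $X_e=v$, and let $\hat x$ count its arms in $A_v$.
We claim that with probability at least $1-\gamma$, all regions and values satisfy
\begin{equation}\label{eq:compare}
\hat x\le2\gamma x+Q^{10},\qquad \gamma x\le2\hat x+Q^{10}.
\end{equation}

We use symmetrization.
Generate the sample by drawing a full independent copy $X'$ of $X$ and revealing each coordinate with probability $\gamma$.
Condition on the unordered pairs $\{X_e,X'_e\}$.
By Markov's inequality, with probability at least $1-\gamma/2$, at most $z$ pairs have a positive entry.
On these arms the regions have at most
\[
(z+1)^{(Tk+2)(Q^7+1)}\le\exp(4Q^9)
\]
distinct intersections.
For each of them and each $v$, both $\gamma x$ and $\hat x$ are sums of independent $[0,1]$ variables with the same mean $\mu$.
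By Proposition~\ref{prop:prob}.1, both are within $(\mu+Q^{10})/3$ of $\mu$, except with probability $4\exp(-Q^{10}/20)$.
These deviations imply~\eqref{eq:compare}, and a union bound proves the claim.

Assume~\eqref{eq:compare}.
The supply of a class has between $|C|/2$ and $|C|$ sample points, and $|C|\ge Q^{11}$.
Hence it contains between $|C|/(5\gamma)$ and $3|C|/\gamma$ arms with $X_e=v$.
The filter keeps at most $30k/\gamma$ of them in expectation on account of this class.
It also keeps at most $3Q^{15}/\gamma$ arms for each set $\Omega_v$.
Summing gives the first statement.

For the second, the substitute is $\bot$ with probability at most $\exp(-2/\gamma)\le\gamma/2$.
The intersection of the supply with $G$ is a region with $\hat x\le\gamma^4|C|$.
So it has $x\le3\gamma^3|C|$.
The substitute is one of these arms with probability at most $30\gamma^3\le\gamma/2$.
\end{proof}

\subsection{Removing the Dependence on $n$}

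Our first application makes every slot thin.
The resulting sparsity is exponential in a polynomial of $k$.
That is enough, because $R$ depends on $Z$ only through $\ln\ln z$.

\begin{lemma}\label{lm:coarse}
There is a number $\Lambda=2^{O(q)}k^2/\eps$ such that, with at most $\eps n$ samples in expectation, one can find a filter with the following property.
The filtered instance $\D'$ is $\exp(\Lambda)$-sparse with probability at least $1-4\eps$, and $\Ex\,\OPT(\D')\ge\OPT(\D)-(q+5)\eps k$.
\end{lemma}
\begin{proof}
Suppose the current instance is $Z$-sparse, with $\ln Z>\Lambda$.
Use one slot per matroid, with $U_i=\cl(\emptyset)$.
Set $\gamma=1/\ln Z$, $\eta=1$, $\Gamma=2$ and $R=\max(4k,\ln\ln z)$.
Apply the filter of $\Code(\bU)$.

Fix a good $X$ and one matroid.
Replace $y_1,\dots,y_K$ by their substitutes one at a time.
When $y_j$ is replaced, let $G$ be the closure of the other entries.
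The rank drops only if $y_j\notin G$ and the substitute is in $G$.
All slots are thin and $y_j\in H_i$, so $y_j\notin G$ implies that $G$ cuts $H_i$.
Each replacement thus loses at most $\gamma$ in expectation.
By Lemmas~\ref{lm:subst} and~\ref{lm:code}, $\OPT$ drops by at most $(q+1)\gamma k$ in expectation.

With probability at least $1-4\gamma$ over the sample, $X$ is good with conditional probability at least $3/4$.
In that case the filter keeps at most $4Q^{17}$ arms with probability greater than $1/2$.
The number of kept arms is a sum of independent indicators, so Chebyshev's inequality bounds its mean by $16Q^{17}$.
Now $\ln Q=O(q2^q(k+\ln\ln Z)\ln\ln Z)$.
For a suitable $\Lambda$, this gives $16Q^{17}\le\sqrt Z$.

Start with $Z=n$, and repeat with fresh samples, replacing $Z$ by $\sqrt Z$, until $\ln Z\le\Lambda$.
The values of $\gamma$ double in each round, so their sum is at most $2/\Lambda\le\eps$.
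Adding the losses and failure probabilities proves the lemma.
\end{proof}

\section{An Algorithm for the \BP\ Problem}

By Lemma~\ref{lm:coarse}, we may assume that the instance is $Z$-sparse with $Z=\exp(\Lambda)$.
We now use $T=q/\eps$ slots $(h,i)$, where $h\in[q]$ names the matroid and $i\in[1/\eps]$.
Set
\[
\gamma=\eps,\qquad\eta=\eps^4,\qquad\Gamma=T^2\eps^{-12},\qquad B=k\eps^{-4},\qquad B'=(1-\eps)B,
\]
and take the smallest $R$ allowed in Section~\ref{sec:code}.
Then
\begin{equation}\label{eq:Q}
\ln Q=Tb\,\Gamma^TR\le(q/\eps)^{O(q/\eps)}\ln k.
\end{equation}

\subsection{The Filters}

Each of our filters is specified by a sequence $\bU^1,\dots,\bU^{B'}$.
Divide the \emph{steps} $1,\dots,B'$ into \emph{epochs} of $k$ consecutive steps.
At the start of each epoch, every slot is reset to $\cl(\emptyset)$.

A \emph{record} names a step, a slot and a class of the current codebook $\Code(\bU)$.
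The class is named by its scale and its index within that scale.
The record replaces the flat $U_{h,i}$ in that slot by the flat $H_{h,i}$ of that class.
We let $\bU^t$ be the tuple reached after the records of step $t$.

An \emph{advice} is a sequence of records, in order of steps, whose scales satisfy
\begin{equation}\label{eq:budget}
\sum_{\text{records}}R_s\le\frac{Tk}{\Gamma\eps^4}.
\end{equation}
Let $\A$ be the set of all advices.
It depends only on the sample.
The filter of an advice keeps an arm if the filter of some $\Code(\bU^t)$ keeps it.

\begin{lemma}\label{lm:count}
$\ln|\A|\le\eps^2k$.
\end{lemma}
\begin{proof}
There are at most $BTQ_s^6\le Q_s^9$ records of scale $s$.
Give each the weight $Q_s^{-10}$, and give a sequence the product of its weights.
All records together weigh at most $\sum_s1/Q_s\le2\eps^4$.
So all finite sequences together weigh at most $1/(1-2\eps^4)$.
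By~\eqref{eq:budget}, each advice weighs at least $\exp(-10b\eps^8k)$.
Hence $\ln|\A|\le3\eps^4+10b\eps^8k\le\eps^2k$.
\end{proof}

Each advice also defines an online policy of the form in Lemma~\ref{lm:subst}.
Position $j$ draws an independent uniform \emph{label} $\ell_j\in[B]$.
If $\ell_j\le B'$, it takes the substitute given by $\Code(\bU^{\ell_j})$.
Otherwise it takes $\bot$.

\subsection{Choosing the Advice}

Fix the sample and a good $X$.
This fixes $y_1,\dots,y_K$.
We construct an advice whose policy loses little on this $X$.
The construction is used only in the analysis.

Let $w_j^t$ be the substitute of position $j$ if $\ell_j<t$, and let $w_j^t=y_j$ otherwise.
Draw independent uniform $\zeta_j\in[0,1]$, and define the thinned set
\[
W_t(p)=\{w_j^t:\zeta_j\le p\}.
\]
Its distribution depends only on $\bU^1,\dots,\bU^{t-1}$.
Until the end of Lemma~\ref{lm:rank}, expectations are over the labels, the seeds and the $\zeta_j$, which are independent across positions.
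Put $p_i=1-2\eps+i\eps^2$.

\begin{algorithm}[H]
\caption{$\mathsf{Advice}(X)$}\label{algo:advice}
\For{$t=1,\dots,B'$}{
 If $t$ starts an epoch, reset every slot to $\cl(\emptyset)$\;
 \While{the class of some $y_j$ in $\Code(\bU)$ has a thick slot $(h,i)$ with
 $\Ex\,r_h(H_{h,i}\mid W_t(p_i)\cup U_{h,i})<\eta\,r_h(H_{h,i}\mid U_{h,i})$}{
  Output the corresponding record, and set $U_{h,i}\leftarrow H_{h,i}$\;
 }
 $\bU^t\leftarrow\bU$\;
}
\end{algorithm}

A record of scale $s$ raises the rank of its slot by more than $\Gamma R_s$.
The ranks rise by at most $Tk$ in each of at most $\eps^{-4}$ epochs.
So the procedure terminates, and its output satisfies~\eqref{eq:budget}.

\subsection{Analysis of the Algorithm}

Fix a matroid $\M_h$ and omit the index $h$.
We first show that the flat in each slot is almost spanned by the current set.

\begin{lemma}\label{lm:excess}
For all $t$ and $i$, we have $\Ex\,r(U_i^t\mid W_t(p_i))\le2\eps^4k$.
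\end{lemma}
\begin{proof}
Let $G_0\subset\dots\subset G_a=U_i^t$ be the flats held by the slot so far in this epoch.
Let $W^+$ be the union of $W_{t'}(p_i)$ over the steps $t'\le t$ of the epoch.
By the condition of the loop,
\[
\Ex\,r(G_a\mid W^+)=\sum_{c=1}^a\Ex\,r(G_c\mid W^+\cup G_{c-1})\le\eta\sum_{c=1}^ar(G_c\mid G_{c-1})\le\eps^4k.
\]
Every element of $W^+\setminus W_t(p_i)$ is some $y_j$ whose label lies in this epoch.
The expected number of these is at most $Kk/B\le\eps^4k$.
\end{proof}

Next we compare the substitutes of step $t$ with the arms they replace.
Let $F_j(p)$ be the closure of the entries of $W_t(p)$ from positions other than $j$.
Let $y_j'$ be the substitute of $y_j$ under $\Code(\bU^t)$, which is independent of $F_j(p)$.
Define
\[
S(p)=\sum_j\Pr[y_j\in F_j(p)],\qquad S'(p)=\sum_j\Pr[y'_j\in F_j(p)].
\]

\begin{lemma}\label{lm:drift}
At every step, the average of $S'-S$ over $p\in[1-2\eps,1-\eps]$ is at most $5\eps k$.
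\end{lemma}
\begin{proof}
Write $\langle f\rangle_i$ for the average of $f$ over $[p_{i-1},p_i]$.
Fix $i\in[1/\eps]$, and put
\[
U=U_i^t,\qquad G_j(p)=\cl(F_j(p)\cup U),\qquad S_U(p)=\sum_j\Pr[y_j\in G_j(p)].
\]
We first show that
\begin{equation}\label{eq:first}
\langle S'\rangle_i\le\langle S_U\rangle_i+2\eps k.
\end{equation}
It suffices to bound the average of $\Pr[y_j'\in G_j(p),\ y_j\notin G_j(p)]$ by $2\eps$ for each $j$.
This probability is zero if $y_j$ is its own substitute.
Otherwise, let $H$ be the flat of its class in this slot, and let $d=r(H\mid U)$.
If the slot is thin, then $y_j\notin G_j(p)$ implies that $G_j(p)$ cuts $H$, and Lemma~\ref{lm:code} gives the bound $\eps$.

Suppose the slot is thick.
Let $\rho(p)=r(H\mid W_t(p)\cup U)$.
The loop has terminated, so $\Ex\rho(p)\ge\eta d$ for all $p\le p_i$.
Deleting the entry of one position raises $\rho$ by $0$ or $1$.
The expected sum of these increases is $-p\frac{d}{dp}\Ex\rho(p)$.
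By Proposition~\ref{prop:prob}.3,
\[
\mathrm{Var}\,\rho(p)\le-\tfrac{d}{dp}\Ex\rho(p),\qquad\text{and hence}\qquad\langle\mathrm{Var}\,\rho\rangle_i\le d/\eps^2.
\]
Since $d>\Gamma$, Chebyshev's inequality gives $\langle\Pr[\rho<\eta d/2]\rangle_i\le4/(\eta^2\eps^2d)\le\eps$.
When $\rho\ge\eta d/2$, the flat $G_j(p)$ cuts $H$, because $r(H\mid G_j(p))\ge\rho$.
Lemma~\ref{lm:code} now gives~\eqref{eq:first}.

We next show that
\begin{equation}\label{eq:second}
\langle S_U\rangle_{i+1}\le\langle S\rangle_{i+1}+2\eps k.
\end{equation}
Each $w_j^t$ equals $y_j$ with probability at least $\eps$, independently of the other positions.
Differentiating $\Ex[r(W_t(p)\cup U)-r(W_t(p))]$ gives
\[
-\tfrac{d}{dp}\Ex\,r(U\mid W_t(p))=\sum_j\Pr[w_j^t\in G_j(p)\setminus F_j(p)]\ge\eps\big(S_U(p)-S(p)\big).
\]
By Lemma~\ref{lm:excess}, the integral of the left side over $[p_i,p_{i+1}]$ is at most $2\eps^4k$.
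This interval has length $\eps^2$, so~\eqref{eq:second} follows.

The function $S_U$ is nondecreasing.
Thus~\eqref{eq:first} and~\eqref{eq:second} give $\langle S'\rangle_i\le\langle S\rangle_{i+1}+4\eps k$.
Subtract $\langle S\rangle_i$ and average over the $1/\eps$ values of $i$.
The terms involving $S$ telescope and contribute at most $\eps k$.
\end{proof}

\begin{lemma}\label{lm:rank}
Let $W$ be the set of substitutes chosen under $\mathsf{Advice}(X)$.
Then $\Ex\,r(W)\ge K-9\eps k$.
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the average of $\Ex\,r(W_t(p))/p$ over $p\in[1-2\eps,1-\eps]$.
Always $\Phi_t\le K$, and $\Phi_1=K$ because the $y_j$ are independent in the matroid.

Pass from step $t$ to step $t+1$ one position at a time.
At position $j$, probability $1/B$ moves from $y_j$ to $y_j'$.
This changes $\Ex\,r/p$ by $(\Pr[y_j\in F]-\Pr[y_j'\in F])/B$, where $F$ is the closure of the other thinned entries at that moment.
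The law of $F$ is within total variation distance $K/B$ of that of $F_j(p)$.
By Lemma~\ref{lm:drift},
\[
\Phi_{t+1}\ge\Phi_t-5\eps k/B-2K^2/B^2.
\]
Summing gives $\Phi_{B'+1}\ge K-6\eps k$.
Therefore $\Ex\,r(W_{B'+1}(1))\ge(1-2\eps)\Phi_{B'+1}\ge K-8\eps k$.
To obtain $W$, we replace the entries with labels above $B'$ by $\bot$.
This loses at most $\eps k$ more.
\end{proof}

We can now prove both upper bounds.

\begin{proof}[Proof of Theorem~\ref{theo:prune}]
Round the values, apply Lemma~\ref{lm:coarse}, and draw the sample of Section~\ref{sec:code}.
Output the filters of $\A$, composed with the earlier ones.
This takes at most $2\eps n$ samples in expectation.
Suppose that $\D'$ is $\exp(\Lambda)$-sparse; the other case has probability at most $4\eps$.

Let $g_\alpha$ be the reward of the policy of advice $\alpha$.
For each good $X$, Lemmas~\ref{lm:subst} and~\ref{lm:rank} provide an $\alpha$ with $\Ex[g_\alpha\mid X]\ge\sum_jX_{y_j}-9q\eps k$.
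Hence
\[
\Ex\max_\alpha g_\alpha\ge\OPT(\D')-(9q+1)\eps k.
\]
Given the sample, the policy of each \emph{fixed} $\alpha$ is online and accepts only arms that $\alpha$ keeps.
Lemma~\ref{lm:advice} with $\lambda=\eps$ and Lemma~\ref{lm:count} show that the best filtered instance has optimum at least $\OPT(\D')-(9q+4)\eps k$ in expectation.

Given a good $X$, the number of arms kept by one filter is a sum of independent indicators with mean at most $BQ^{17}\le Q^{19}$.
By Proposition~\ref{prop:prob}.1, some filter keeps more than $Q^{20}$ arms with probability at most $|\A|2^{-Q^{20}}\le\eps$.

The total loss is $O(q\eps k)$, and the total failure probability is $O(\eps)$.
Divide $\eps$ by a suitable multiple of $q$ and use~\eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Run the algorithm of Theorem~\ref{theo:prune}.
Conditionally on its output, apply Lemma~\ref{lm:learn} with $L=k^{C(q,\eps)}$, $\lambda=\eps$ and $m=1+\lceil\eps^{-2}\ln(L+1)\rceil$.
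The conditional failure probability $\delta$ has expectation at most $\eps$.
So the expected reward is at least $\OPT(\D)-4\eps k$, and at most $(m+1)n$ samples are used in expectation.
Finally, replace $\eps$ by $\eps/4$.
\end{proof}

\section{A Lower Bound for Graphic Matroids}

In this section we prove Theorem~\ref{theo:lower}.
A good policy for our instance must begin by choosing a matching close to a hidden permutation.
Its payoff is that it can later complete certain short cycles, each of which saves a small constant.

\subsection{The Instance}

Let $N=\lfloor k/5\rfloor$ and $c=\lfloor n/N^2\rfloor-3$.
Fix $P\subseteq[N]^2$ with three properties: each row has $(\frac12+o(1))N$ entries, any two rows share $(\frac14+o(1))N$ columns, and there is no empty square submatrix of side $\lceil3\log_2N\rceil$.
A uniformly random $P$ has these properties with high probability.
Let $\tau$ be a small absolute constant, and put $\nu=\tau^3$ and $\beta=\tau^6$.
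Constants in $O(\cdot)$ below do not depend on $\tau$.

The graph has a root $0$ and vertices $u_i,v_i,w_i,v_i',w_i'$ for $i\in[N]$.
Each edge has a \emph{price}.
Its value is one minus its price if it is \emph{present}, and zero otherwise.
The hidden parameter is a uniformly random permutation $\pi^*$ of $[N]$.
The edges arrive in five stages.
\begin{enumerate}
\item All edges $u_iv_j$, always present, with price $5/8$.
\item For all $i,j$, there are $c$ parallel edges $u_iw_j$ with price $0$. Each is present with probability $3\nu/(2Nc)$ if $(\pi^*(i),j)\in P$, and $\nu/(2Nc)$ otherwise.
\item The edges $v_i'w_j'$ with $(i,j)\in P$, always present, with price $5/8$.
\item The \emph{options} $0v_i$ and $0v_i'$, each present with probability $\tau$, with price $\frac14-7\beta$.
\item Two kinds of edges with price $0$. The \emph{links} $v_iv_i'$ and $w_iw_i'$ are each present with probability $16\beta$. The \emph{root edges} $0u_i$, $0v_i$, $0v_i'$ and $0w_i'$ are each present with probability $1/2$.
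\end{enumerate}
Adding loops and bridges of value zero makes the size exactly $n$ and the rank exactly $k$.
We ignore these extra edges.

The reward of a forest of present edges is $5N$ minus its \emph{cost}, defined as its total price plus the number of components that miss the root.
We may allow cycles, because skipping an edge that closes one never raises the cost.
We may then assume that all present edges of price $0$ are bought.
Deleting some arms never lowers the optimal expected cost, and raises it by at most the expected number of present edges among them.

\subsection{The Cost of a Policy}

Suppose a policy buys the set $I$ in stage 1, or in stage 3 after a given history.
Let $\cost(I)$ be the expected total cost if the rest is played optimally with knowledge of $\pi^*$.
Call a vertex of that stage \emph{bad} if its component in $I$ does not have exactly two vertices.
Both sides have equally many bad vertices.
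Let $I^*$ be a perfect matching that extends the two-vertex components.
In stage 3 we allow $I^*$ to use pairs outside $P$, for the analysis only.

\begin{lemma}\label{lm:repair}
If there are $x$ bad vertices, then $\cost(I)\ge\cost(I^*)+x/100$.
\end{lemma}
\begin{proof}
Delete all later arms at bad vertices, except the root edges.
For small $\tau$, the expected number of present edges among them is at most $(3\nu/2+\tau+16\beta)x\le x/100$.
The bad vertices no longer interact with the others.
A component of $s$ bad vertices costs at least $\frac58(s-1)+2^{-s}$ in expectation, which is at least $\frac{11}{24}s$ for $s\ne2$.
Under $I^*$, each bad vertex costs $\frac7{16}$.
The lemma follows from $\frac{11}{24}-\frac7{16}-\frac1{100}\ge\frac1{100}$.
\end{proof}

Now suppose that stages 1 and 3 produce perfect matchings, the first being $\{u_iv_{\pi(i)}\}$.
A present stage-2 edge is \emph{lonely} if it shares no endpoint with another one.
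A lonely edge $u_iw_j$ is \emph{aligned} if $v'_{\pi(i)}w_j'$ is in the stage-3 matching.
Let $\ell$, $g$ and $a$ be the numbers of lonely, non-lonely and aligned edges.
Then $\Ex\ell=O(\nu N)$ and $\Ex g=O(\nu^2N)$.

\begin{lemma}\label{lm:cycle}
Given the first three stages, the optimal expected cost is
\[
\Xi-\beta\tau^2a\pm O(\beta\tau^3\ell+\beta g+\beta^2N),
\]
where $\Xi$ depends only on the set of present stage-2 edges.
\end{lemma}
\begin{proof}
Call the components formed in the first three stages \emph{clusters}.
Delete the $O(g)$ links at clusters that contain a non-lonely edge.
This changes the cost by $O(\beta g)$.
Those clusters are now separate from the rest, and their optimal cost depends only on the stage-2 edges.

Every other cluster is a singleton $\{w_j\}$ or a \emph{node} of the form $\{u,v\}$, $\{u,v,w\}$ or $\{v',w'\}$.
A node $x$ has one option, two root edges and at most two links.
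Let $z_x\in\{0,1\}$ indicate that its option is bought.
Given $z$, the node is joined directly to the root with probability $(3+z_x)/4$, independently of the other nodes.

A present link that shares no cluster with another present link removes one unrooted component, unless both of its clusters are joined to the root.
The expected number of other present links is $O(\beta^2N)$.
Up to this error, the part of the expected cost that depends on $z$ is
\begin{equation}\label{eq:energy}
-7\beta\sum_xz_x+\beta\sum_{\text{links }xx'\text{ between nodes}}(3+z_x)(3+z_{x'}).
\end{equation}
There are $2N-O(g)$ links, of which $N+\ell-O(g)$ join two nodes.
So the expected cost of buying every present option is $\Xi\pm O(\beta g+\beta^2N)$ for a suitable $\Xi$.

Starting from that choice, give up options one at a time.
Giving up the option at $x$ lowers~\eqref{eq:energy} only if $x$ has two links to nodes and both lead to a node with $z=1$.
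The saving is then $\beta$.
Each aligned edge gives two nodes joined by two links, and every such pair arises in this way.
The best saving on the pair is $\beta$ if both options are present, and zero otherwise.
It is achieved online by declining the second option.

Any other node with two links to nodes has two distinct neighbors.
It offers a saving only if three options are present, which has probability $\tau^3$.
There are at most $2\ell$ such nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Let $a_\pi$ count the present edges $u_iw_j$ with $(\pi(i),j)\in P$.
Index $i$ contributes $(\frac34+o(1))\nu$ to $\Ex a_\pi$ if $\pi(i)=\pi^*(i)$, and $(\frac12+o(1))\nu$ otherwise.
The expected error in Lemma~\ref{lm:cycle} is $O(\tau^{12}N)$.

A policy that knows $\pi^*$ can buy it in stage 1.
In stage 3 it aligns all lonely edges counted by $a_{\pi^*}$, and extends these pairs to a maximal matching in $P$.
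Only $O(\ln N)$ vertices remain unmatched.
Its expected cost is therefore at most
\[
\Ex\,\Xi-\beta\tau^2\,\Ex a_{\pi^*}+O(\tau^{12}N)+o(N).
\]

Now take any algorithm, and let $\pi$ be the completion of its stage-1 purchase given by Lemma~\ref{lm:repair}.
This permutation is determined by the samples and the algorithm's coins.
Apply the same lemma in stage 3.
A pair outside $P$ can add one aligned edge, worth $\beta\tau^2$, but it comes with a penalty of $1/50$.
So the algorithm's expected cost is at least $\Ex\,\Xi-\beta\tau^2\,\Ex a_\pi-O(\tau^{12}N)$.

Let $\omega$ be the number of indices with $\pi(i)\ne\pi^*(i)$.
The two bounds show that the algorithm loses at least $\frac14\tau^{11}\Ex\omega-O(\tau^{12}N)-o(N)$.
Take $\eps_0=\tau^{12}$ with $\tau$ small enough.
Then average-$\eps_0$-optimality forces $\Ex\omega\le N/4$.
Thus $\pi$ agrees with $\pi^*$ in at least $N/2$ places with probability at least $1/2$.

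A fixed permutation does so with probability at most $1/\lceil N/2\rceil!$.
By Proposition~\ref{prop:prob}.4, the samples carry $\Omega(N\ln N)$ nats of information about $\pi^*$.
Only the stage-2 arms depend on $\pi^*$.
Each has Kullback--Leibler divergence at most $\nu/(Nc)$ from the Bernoulli distribution with mean $\nu/(Nc)$.
So the expected number of samples is $\Omega(N^2c\ln N)=\Omega(n\ln k)$.
\end{proof}

\begin{rem}\label{rem:ranktwo}
The same matrix shows that Theorem~\ref{theo:upper} fails for general constraints.
Let $s_1,\dots,s_N$ arrive first, each with value $1$, followed by $e_1,\dots,e_N$.
The feasible sets are the subsets of $\{s_i,e_j\}$ with $(i,j)\in P$.
For a hidden row $i^*$, let $e_j$ be Bernoulli with mean $3/(2N)$ if $(i^*,j)\in P$, and $1/(2N)$ otherwise.
Any choice other than $s_{i^*}$ loses a constant, and each sample carries $O(1/N)$ nats.
So $\Omega(N\ln N)$ samples are needed, although $k=2$.
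\end{rem}

\section{Future Work}

The main remaining question is whether $\mathrm{poly}(1/\eps)\cdot n\ln k$ samples suffice.
The only superpolynomial loss in our proof comes from the gap between thin and thick slots in Lemma~\ref{lm:spread}.
It would also be interesting to prove a pruning theorem for probing problems, in which the policy chooses the order of the arms, and to make the pruning computationally efficient.

\appendix
\section{Tools from Probability}

We use the following standard facts; see~\cite{BLM13} for the first three.

\begin{prop}\label{prop:prob}\leavevmode
\begin{enumerate}
\item (Bernstein, Chernoff.)
Let $S$ be a sum of independent $[0,1]$ variables, with mean $\mu$.
Then $\Pr[|S-\mu|>(\mu+\kappa)/3]\le2\exp(-\kappa/20)$ for $\kappa\ge0$, and $\Pr[S\ge t]\le2^{-t}$ for $t\ge6\mu$.
\item (Maximal inequality.)
For finitely many random variables $Y_a$ and $\lambda>0$, we have $\Ex\max_aY_a\le\lambda^{-1}\ln\sum_a\Ex\exp(\lambda Y_a)$.
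\item (Efron--Stein.)
Let $f$ be a function of independent variables, and let $f_j$ be any function of all of them but the $j$-th.
Then $\mathrm{Var}\,f\le\sum_j\Ex(f-f_j)^2$.
\item (Fano, chain rule.)
Suppose the arms depend on a random parameter, and every fixed output is correct with probability at most $p$.
If an algorithm is correct with probability at least $1/2$, then the mutual information between its transcript and the parameter is at least $\frac12\ln(1/p)-\ln2$.
If every arm always has Kullback--Leibler divergence at most $\kappa$ from a fixed reference distribution for that arm, then this information is at most $\kappa$ times the expected number of samples.
\end{enumerate}
\end{prop}

\end{document}
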